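# The Exact Worst-Case Delay Margin of Event-Triggered Interactive Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— In interactive gradient descent, a robot descends a weighted sum of its objectives and refreshes the weights by querying a human, who answers late. The robot has one query pending at a time and decides only when to ask. This paper determines how late the answers can be. For convex objectives and a convex nondecreasing implicit cost, let Λ be the constant in a quadratic bound on the error caused by freezing the weights. With at least two state variables and three objectives, the worst-case delay margin, optimized over all triggering rules, is exactly 1/Λ. Below this value, a fixed pause after each answer ensures convergence, however curved the objectives are. Above it, a single planar problem defeats every rule, even one that knows the human's cost. We also treat two radially unbounded objectives with positive definite Hessians. If the two weights never vanish together and have a known Lipschitz constant, an event trigger achieves convergence under arbitrary finite delays.**

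## I. Introduction

A robot with conflicting objectives can leave their relative importance to a human supervisor. Ong and Cortés [1] model this with a gradient flow in which the robot evaluates the objectives continuously and the human supplies their weights at isolated instants. The human needs time to answer, and meanwhile the robot keeps moving with outdated weights. The trigger in [1] guarantees convergence when the delay is below a threshold, which shrinks to zero as the curvature of the objectives grows.

That threshold belongs to one particular trigger. We ask which delays can be tolerated by *any* choice of query instants. A robot that has learned the human's preferences could time a query so that the late answer repairs the damage done while waiting. It is therefore not evident that a limit exists. Both outcomes occur: timing can compensate for every delay in a natural class of problems, yet the general problem has a sharp finite limit.

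**Literature review.** The closest works are [1] and its extension [2], which give sufficient conditions on the human's response time. Sufficient delay bounds are also standard in event-triggered and networked control [3], [4]. For a scalar integrator with gain $\lambda$, periodic sampling, and a constant delay $D$ shorter than the period, the necessity of $\lambda D<1$ is classical [5]. That result does not cover nonlinear objectives, varying delays, or state-dependent sampling. Limits valid for whole classes of designs are known for linear controllers [6] and for event-triggered communication rates [7], but there the designer also chooses the control input. Likewise, delayed gradient methods [8], [9] can tune their stepsizes to the delay.

For affine objectives without delay, interexecution times are stepsizes. Irregular and adaptive stepsizes are known to outperform constant ones [10], [11], so a converse must account for such schedules. We know of no earlier converse for the dynamics of [1], and no trigger for them that tolerates arbitrary delays.

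**Statement of Contributions.** We keep the dynamics of [1] unchanged, allow one pending query, and assume convex objectives and a convex nondecreasing cost. The constant $\Lambda$, defined in (2) below, can be taken as the product of the Lipschitz constants of the weights and of the objectives.

Our first contribution is a rule that converges for all varying delays bounded by any $D<1/\Lambda$. Our second is a matching converse with three objectives in the plane. It rests on an angular momentum that near the optimizer grows at every query, regardless of timing. The counterexample can have either affine objectives and positive weights, or strongly convex objectives and weights that vanish at the optimizer. Our third contribution is a trigger with infinite delay margin for two radially unbounded objectives with positive definite Hessians. It requires a nonvanishing weight vector with a known Lipschitz constant.

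**Notation.** Gradients are column vectors, $J_f$ is the Jacobian of $f$, and $\|\cdot\|$ is the Euclidean or spectral norm. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$. For $a,b\in\mathbb R^2$, we write $a\wedge b=a_1b_2-a_2b_1$.

## II. Problem statement

Let $f:\mathbb R^n\to\mathbb R^m$ have convex, twice continuously differentiable components. Let the implicit cost $c:\mathbb R^m\to\mathbb R$ be convex, continuously differentiable, and nondecreasing in each argument. Monotonicity is not listed in [1]. It says that the human prefers smaller objective values, and it makes $F=c\circ f$ convex. We assume that $F$ is radially unbounded with a unique minimizer $x^*$, and set $V=F-F(x^*)$.

A query at $a$ returns the weights $w(a)=\nabla c(f(a))\ge0$. They define the *frozen cost*

$$G_a(x)=F(a)+w(a)^T(f(x)-f(a)). \tag{1}$$

This function is convex, lies below $F$, and shares its value and gradient with $F$ at $a$.

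Let $\mathcal S$ be a closed convex set that contains the initial state $x_0$ and is forward invariant under $\dot x=-J_f(x)^Tw$ for every $w\ge0$. The whole space qualifies. If each $f_i$ is radially unbounded, so does any closed ball centered at $x_0$ that contains the sets $\{f_i\le f_i(x_0)\}$. We say that the problem *has constant* $\Lambda>0$ if

$$F(x)\le G_a(x)+\frac\Lambda2\|x-a\|^2\qquad\text{for all }a,x\in\mathcal S. \tag{2}$$

Suppose that $w$ is $L_c$-Lipschitz and $\|J_f\|\le J_{\max}$ on $\mathcal S$. Integrating $\nabla(F-G_a)=J_f^T(w-w(a))$ along a segment gives (2) with $\Lambda=L_cJ_{\max}$. Inequality (2) also holds if $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal S$, since $G_a$ lies above the tangent plane of $F$ at $a$.

Query $k$ is issued at time $t_k$ and state $x_k=x(t_k)$, with $t_0=0$. Its answer arrives at $s_k=t_k+D_k$. The robot stands still until $s_0$. Afterwards, with $G_k=G_{x_k}$, it follows

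$$\dot x=-J_f(x)^Tw(x_k)=-\nabla G_k(x),\qquad s_k\le t<s_{k+1}. \tag{3}$$

A *rule* selects $t_{k+1}\in[s_k,\infty]$ from the history, without knowing future delays. The value $\infty$ means that the robot never asks again.

For given $n$, $m$ and $\Lambda$, the *delay margin* is the supremum of those $D$ for which some rule achieves $x(t)\to x^*$ on every problem with constant $\Lambda$ and for all delays $D_k\in[0,D]$.

## III. Trigger Design Below the Delay Margin

We first collect standard facts about convex gradient flows, see e.g. [12].

**Lemma 3.1 (Frozen Flows):** Let $G$ be convex and twice continuously differentiable, and let $\dot x=-\nabla G(x)$. Then $\|\dot x\|$ is nonincreasing. For all $u\in\mathbb R^n$ and $T>0$,

$$\frac{d}{dt}\frac12\|x-u\|^2\le G(u)-G(x), \tag{4}$$

$$\|x(T)-u\|^2+2T\big(G(x(T))-G(u)\big)+T^2\|\dot x(T)\|^2\le\|x(0)-u\|^2. \tag{5}$$

*Proof:* We have $\frac{d}{dt}\|\dot x\|^2=-2\dot x^T\nabla^2G\,\dot x\le0$, and (4) is the gradient inequality for $G$. Since $\frac{d}{dt}G(x)=-\|\dot x\|^2$,

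$$G(x(t))\ge G(x(T))+(T-t)\|\dot x(T)\|^2,\qquad t\le T.$$

Substituting this into (4) and integrating gives (5). ∎

The design lets the human rest, after each answer, for longer than the maximum response time.

**Proposition 3.2 (Convergence with a Fixed Rest Time):** Consider a problem with constant $\Lambda$ and delays $D_k\in[0,D]$, where $\Lambda D<1$. Choose $T\in(D,1/\Lambda)$ and set

$$t_{k+1}=s_k+T. \tag{6}$$

Then $V(x_k)\le V(x_0)$ for all $k$, and $x(t)\to x^*$. If, in addition, $V(x)\ge\frac\gamma2\|x-x^*\|^2$ on $\mathcal S$ for some $\gamma>0$, then

$$V(x_k)\le\frac{V(x_0)}{(1+\eta)^k},\qquad \eta=\min\Big\{\frac{\gamma(T^2-D^2)}{4T+\gamma D^2},\ \frac{1-\Lambda T}{2\Lambda T}\Big\}.$$

*Proof:* Let $v_k=\|\nabla G_{k-1}(x_k)\|$ be the speed when query $k$ is issued, with $v_0=0$. Let $\Delta_k=\|x_{k+1}-x_k\|$. The speed does not increase while the robot awaits the answer, so $\|x(s_k)-x_k\|\le Dv_k$.

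Apply (5) to $G_k$ on $[s_k,t_{k+1}]$, with $u=x_k$:

$$\Delta_k^2+2T\big(G_k(x_{k+1})-F(x_k)\big)+T^2v_{k+1}^2\le D^2v_k^2 .$$

By (2), $G_k(x_{k+1})\ge F(x_{k+1})-\frac\Lambda2\Delta_k^2$. Hence $W_k=V(x_k)+\frac{D^2}{2T}v_k^2$ satisfies

$$W_{k+1}+\frac{T^2-D^2}{2T}v_{k+1}^2+\frac{1-\Lambda T}{2T}\Delta_k^2\le W_k. \tag{7}$$

It follows that $V(x_k)\le W_0=V(x_0)$, that $\{x_k\}$ is bounded, and that $v_k,\Delta_k\to0$.

Convexity of $G_k$, the inequality $G_k(x^*)\le F(x^*)$, and (2) give

$$V(x_{k+1})\le v_{k+1}\|x_{k+1}-x^*\|+\frac\Lambda2\Delta_k^2. \tag{8}$$

Thus $V(x_k)\to0$, and so $x_k\to x^*$.

On $[t_k,s_k]$ the robot stays within $Dv_k$ of $x_k$. On $[s_k,t_{k+1}]$ its distance to $x_{k+1}$ is nonincreasing, by (4). Therefore $\|x(t)-x_{k+1}\|\le\Delta_k+Dv_k$ on $[t_k,t_{k+1}]$. Since $t_k\ge kT$, we obtain $x(t)\to x^*$.

Under the growth condition, Young's inequality bounds the first term on the right of (8) by $v_{k+1}^2/\gamma+V(x_{k+1})/2$. Consequently,

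$$W_{k+1}\le\Big(\frac2\gamma+\frac{D^2}{2T}\Big)v_{k+1}^2+\Lambda\Delta_k^2 .$$

Together with (7), this gives $(1+\eta)W_{k+1}\le W_k$. ∎

For comparison, the threshold $D^*$ of [1, Propositions 3.2 and 4.1] solves

$$1+\frac{\beta\sigma}{L_cJ_{\max}}=e^{\beta D^*}\Big(1+\Big(\frac{1+\sigma}{1-\sigma}\Big)^2(e^{\beta D^*}-1)\Big).$$

Here $\sigma\in(0,1)$ is a design parameter and $\beta$ bounds the curvature of the weighted objectives. Using $e^z\ge1+z$, we find

$$L_cJ_{\max}D^*\le\frac{\sigma(1-\sigma)^2}{2(1+\sigma^2)}\le\frac2{27},$$

and $D^*\to0$ as $\beta\to\infty$. For equal constants, (6) thus tolerates delays more than thirteen times longer, and $\beta$ plays no role. In exchange, $V$ need not decrease monotonically, and our constants are taken on $\mathcal S$ rather than on the initial sublevel set.

## IV. Failure of All Triggers Above the Delay Margin

The obstruction is easiest to see for $\dot x=-\lambda x_k$ in the plane with constant delay $D$. If the robot waits a time $\tau_k$ after answer $k$, then

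$$x_{k+1}=(1-\lambda\tau_k)x_k-\lambda Dx_{k-1}.$$

The classical Casoratian identity for three-term recurrences gives $x_k\wedge x_{k+1}=\lambda D\,(x_{k-1}\wedge x_k)$, in which $\tau_k$ does not appear.

This alone proves nothing, because a robot starting from rest moves on a line through the optimizer. We must break the symmetry away from the optimizer and show that the robot cannot use the asymmetric region to return to such a line.

**Lemma 4.1 (Planar Obstruction):** Suppose that $n=2$ and that (3) has the form

$$\dot x=-g(x_k)-\alpha(x_k)\,x,\qquad\alpha\ge0, \tag{9}$$

on an invariant set $\mathcal S$. Assume that, for some constants $\lambda,C>0$:

- (P1) $g(a)\neq0$ for $a\in\mathcal S\setminus\{0\}$, and $g(x_0)\wedge x_0\ne0$;
- (P2) near the origin, $g(a)=\ell(a)a$ with $\lambda\le\ell(a)\le C$, and $\alpha(a)\le C\|a\|$.

Let $D^->1/\lambda$ and fix any rule. For each $k$, the history up to $t_k$ determines at most one exceptional value of $D_k$, with the following property. If all delays are at least $D^-$ and none is exceptional, then $x(t)\not\to0$.

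*Proof:* Write $g_k=g(x_k)$ and $\alpha_k=\alpha(x_k)$, and define $M_k=g_k\wedge x(s_k)$. By (9),

$$g_k\wedge x(t)=e^{-\alpha_k(t-s_k)}M_k,\qquad s_k\le t\le s_{k+1}. \tag{10}$$

Let $\varphi_k(d)=\int_0^de^{\alpha_kr}dr$. This function is strictly increasing, and $\varphi_k(d)\ge d$. Solving (9) during the delay gives

$$x(s_{k+1})=e^{-\alpha_kD_{k+1}}\big(x_{k+1}-\varphi_k(D_{k+1})g_k\big).$$

Hence

$$M_{k+1}=e^{-\alpha_kD_{k+1}}\big(g_{k+1}\wedge x_{k+1}+\varphi_k(D_{k+1})\,g_k\wedge g_{k+1}\big). \tag{11}$$

*Step 1: $M_k$ stays nonzero.* We have $M_0\ne0$ by (P1). Suppose that $M_k\neq0$ and $t_{k+1}<\infty$. By (10), $g_k\wedge x_{k+1}\ne0$. In particular $x_{k+1}\ne0$, so $g_{k+1}\ne0$.

If both wedge products in (11) vanished, then $x_{k+1}$ and $g_k$ would both be parallel to $g_{k+1}$, and hence to each other. This is impossible. Therefore (11) vanishes for at most one value of $D_{k+1}$, which we call exceptional. If no exceptional value occurs, every $M_k$ is nonzero.

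*Step 2: convergence would make $|M_k|$ grow.* Suppose that $x(t)\to0$. There cannot be a last query $k$, since then $\dot x\to-g_k\neq0$. The delays are at least $D^-$, so $t_k\to\infty$. Thus $x_k\to0$ and, by (P2), $M_k\to0$.

Let $h_k=s_{k+1}-s_k$. For large $k$ we have $g_{k+1}=\ell(x_{k+1})x_{k+1}$, so (10) and (11) give

$$|M_{k+1}|\ge\lambda D^-e^{-\alpha_kh_k}|M_k|. \tag{12}$$

It remains to control the damping factor. Let $r_k=\sup_{t\ge s_k}\|x(t)\|$, which tends to zero. Integrating (9) over $[s_k,s_{k+1}]$ yields

$$h_k(\|g_k\|-\alpha_kr_k)\le2r_k.$$

By (P2), $\alpha_k\le(C/\lambda)\|g_k\|$ for large $k$. Eventually, then, $h_k\|g_k\|\le4r_k$, and so $\alpha_kh_k\to0$.

Since $\lambda D^->1$, (12) shows that the positive sequence $|M_k|$ is eventually increasing. This contradicts $M_k\to0$. ∎

We now realize (P1) and (P2) within the class of Section II.

**Proposition 4.2 (A Problem that Defeats Every Rule):** Let $1/\Lambda<D^-<D$. There is a problem with $n=2$, $m=3$ and constant $\Lambda$ on which every rule, even one that knows $c$, fails to achieve $x(t)\to x^*$ for some delays in $[D^-,D]$. If the delays are independent and uniform on this interval, every measurable rule fails almost surely. The problem can be chosen to have either

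- (a) affine objectives, strictly positive weights, and $L_cJ_{\max}\le\Lambda$; or
- (b) objectives that are squared distances to three points.

*Proof:* Fix $\lambda\in(1/D^-,\Lambda)$. Choose $E\in\mathbb R^{3\times2}$ with $E^TE=I_2$ and $E^T\mathbf 1=0$. Its rows $e_1,e_2,e_3$ have norm $\sqrt{2/3}$. For $\varepsilon\ge0$, set

$$f(x)=Ex+\frac\varepsilon3\|x\|^2\mathbf 1. \tag{13}$$

Then $E^Tf(x)=x$ and $\mathbf 1^Tf(x)=\varepsilon\|x\|^2$. The dynamics have the form (9), with

$$g=E^Tw,\qquad\alpha=\tfrac{2\varepsilon}3\mathbf 1^Tw.$$

By Lemma 4.1, it suffices to construct costs with $x^*=0$ that satisfy (2), (P1) and (P2). Exceptional delays can then be avoided one at a time, and uniform delays avoid them almost surely.

*(a)* Take $\varepsilon=0$ and $\mathcal S=\mathbb R^2$. Define $H$ by $H(0)=H'(0)=0$ and $H''(t)=\lambda\min\{1,t^{-2}\}$, so that $|H'|<2\lambda$. Put

$$\Phi(\xi)=H(\xi_1)+H(\xi_2),\qquad c(y)=\Phi(E^Ty)+3\lambda\mathbf 1^Ty.$$

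The cost is convex. Its partial derivatives are positive because $|e_i^T\nabla\Phi|<3\lambda$. Moreover $F=\Phi$, $g=\nabla\Phi$, $\alpha=0$, $L_c=\lambda$ and $J_{\max}=1$.

The field $g$ vanishes only at the origin, and $g(a)=\lambda a$ near it. For $x_0=(1,2)$ we have $g(x_0)=\lambda(1,3/2)$, which is not parallel to $x_0$. Thus (P1) and (P2) hold.

*(b)* Take $\varepsilon>0$ small. Then $f_i(x)=\frac\varepsilon3\|x-p_i\|^2+\text{const}$, where $p_i=-\frac3{2\varepsilon}e_i$. The factor and the constant can be absorbed into $c$ without changing $F$, $G_a$ or (3). Let $\mathcal S$ be the triangle with vertices $p_i$. It is invariant, and $\varepsilon^2\|x\|^2\le3/2$ on it.

Define $h$ by $h(0)=0$ and $h'(t)=\lambda\min\{t_+,1\}$. Set

$$u(y)=\sqrt{\|E^Ty\|^2+(\mathbf 1^Ty)_+^2}+\mathbf 1^Ty,\qquad c(y)=h(u(y))+\varepsilon h(y_1-2).$$

The function $u$ is convex and Lipschitz. It is nondecreasing because $\|e_i\|\le1$. It is continuously differentiable except where the radicand vanishes, and there $u\le0$ and $h'(u)=0$. Hence $c$ is convex, nondecreasing and continuously differentiable.

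With $r=\|x\|$, we have

$$u(f(x))=U(r):=r\sqrt{1+\varepsilon^2r^2}+\varepsilon r^2\ge r.$$

Thus $F$ is radially unbounded and $x^*=0$.

To verify (2), note that on $\mathcal S$, uniformly for small $\varepsilon$,

$$U(r)/r=1+O(\varepsilon r),\qquad U'(r)=1+O(\varepsilon r),\qquad U''(r)=O(\varepsilon).$$

Away from the origin and the circle $U=1$, the Hessian of $h(U(\|x\|))$ has eigenvalues

$$h''(U)(U')^2+h'(U)U''\qquad\text{and}\qquad h'(U)U'/r.$$

Here $h''(U)\le\lambda$, $h''(U)=0$ for $r>1$, and $h'(U)\le\lambda\min\{U,1\}$. Both eigenvalues are therefore at most $\lambda+O(\varepsilon)$. The term $\varepsilon h(f_1(x)-2)$ has an $O(\varepsilon)$-Lipschitz gradient on $\mathcal S$, because $\nabla f_1$ and $\nabla^2f_1$ are bounded there uniformly in $\varepsilon$. Hence $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal S$ for small $\varepsilon$, which gives (2).

For $a\neq0$ and $r=\|a\|$, differentiation gives

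$$g(a)=\frac{h'(U(r))}{r\sqrt{1+\varepsilon^2r^2}}\,a+\varepsilon h'(f_1(a)-2)\,e_1. \tag{14}$$

Near the origin, the second term vanishes and $h'(U)=\lambda U$. The coefficient of $a$ then lies in $[\lambda,2\lambda]$, and $\alpha(a)\le4\varepsilon\lambda U(r)$. This proves (P2).

The first term of (14) is never zero. The second is nonzero only if $f_1(a)>2$, which forces $r>1$. At such points of $\mathcal S$, the first term has norm at least $\lambda/2$ and the second has norm at most $\varepsilon\lambda$. Hence $g(a)\ne0$ if $\varepsilon<1/2$.

Finally, fix $x_0$ not parallel to $e_1$ with $e_1^Tx_0>2$. It belongs to $\mathcal S$ for small $\varepsilon$, and (14) gives $g(x_0)\wedge x_0\neq0$. This proves (P1). ∎

**Corollary 4.3 (Exact Delay Margin):** For all $n\ge2$ and $m\ge3$, the delay margin equals $1/\Lambda$. This remains true if the objectives are required to be strongly convex.

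*Proof:* Proposition 3.2 shows that the margin is at least $1/\Lambda$. For the converse, embed problem (b) in $\mathbb R^n$. Pad $E$ with zero columns, keep the same triangle $\mathcal S$, and append copies of $f_1$ that $c$ ignores. Nothing changes on $\mathcal S$. Since $u\ge\varepsilon\|x\|^2$ at the outcome of $x$, the function $F$ remains radially unbounded with unique minimizer $0$. ∎

Multiplying the right side of (3) by a gain $\kappa$ replaces $\Lambda$ by $\kappa\Lambda$. For a given delay bound $D>0$, the supremum of the gains admissible for this class is therefore $1/(\Lambda D)$.

**Remark 4.4 (The Hypotheses of [1]):** In [1], the objectives and the cost have positive definite Hessians and are bounded below, but the cost need not be monotone. The converse holds there too. Take (13) with $\varepsilon>0$, take $\Phi$ and $x_0$ from (a), and set

$$c(y)=\Phi(E^Ty)+\tfrac12(\mathbf 1^Ty)^2.$$

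These hypotheses hold, and $F$ is radially unbounded. We have $g=\nabla\Phi$ and $\alpha(a)=2\varepsilon^2\|a\|^2$, so Lemma 4.1 applies on $\mathbb R^2$. The initial sublevel set is bounded uniformly for small $\varepsilon$, and on it $L_cJ_{\max}\le\lambda+O(\varepsilon)$. Hence no trigger can raise the threshold of [1] to $C/(L_cJ_{\max})$ with a constant $C>1$.

## V. Trigger Design for Two Objectives under Arbitrary Delay

In this section $m=2$, and both objectives are radially unbounded with positive definite Hessians. We take $\mathcal S$ compact. We assume that $w$ is nonzero and $L_c$-Lipschitz on $\mathcal S$, and that the robot knows $f$ and $L_c$.

Define the total and relative weights

$$S(x)=w_1(x)+w_2(x),\qquad\vartheta(x)=w_1(x)/S(x).$$

For $\theta\in[0,1]$, let $p(\theta)$ be the minimizer of $\theta f_1+(1-\theta)f_2$. The map $p$ is continuous by the implicit function theorem. By Lemma 3.1, a flow with relative weight $\theta$ converges to $p(\theta)$, and its distance to $p(\theta)$ never increases. In particular, $p(\theta)\in\mathcal S$.

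Consider the continuous map $\Psi=\vartheta\circ p$ from $[0,1]$ to itself. At any fixed point, $\nabla F(p(\theta))=0$, so $p(\theta)=x^*$. Hence $\theta^*=\vartheta(x^*)$ is the unique fixed point. Since $\Psi(0)\ge0$ and $\Psi(1)\le1$,

$$\operatorname{sign}(\Psi(\theta)-\theta)=\operatorname{sign}(\theta^*-\theta). \tag{15}$$

A query issued at any point where $\vartheta=\theta^*$ sends the robot to $x^*$, however late the answer arrives. The robot does not know these points, so we let it query wherever its data cannot exclude one. The use of Lipschitz envelopes for this purpose follows [13]. We also use the fact that bounded sequences nearly repeat themselves, as in the nearest-neighbor adaptive control of [14].

For $a,x\in\mathcal S$,

$$S(a)\big(\vartheta(x)-\vartheta(a)\big)=(1-\vartheta(x))\big(w_1(x)-w_1(a)\big)-\vartheta(x)\big(w_2(x)-w_2(a)\big).$$

Therefore $|\vartheta(x)-\vartheta(a)|\le L_c\|x-a\|/S(a)$. Write $\theta_j=\vartheta(x_j)$. After answer $k$, the robot knows the sets

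$$I_k(x)=\Big\{\theta\in[0,1]:|\theta-\theta_j|\le\frac{L_c\|x-x_j\|}{S(x_j)}\text{ for all }j\le k\Big\},$$

$$\Theta_k=\{\theta\in[0,1]:\theta\in I_k(p(\theta))\}.$$

They satisfy $\vartheta(x)\in I_k(x)$ for $x\in\mathcal S$, and $\theta^*\in\Theta_k$.

Let $t_{k+1}$ be the first $t\ge s_k$ at which one of the following conditions holds:

$$\text{query }k\text{ was not a probe, and }I_k(x(t))\cap\Theta_k\ne\emptyset; \tag{16a}$$

$$t\ge s_k+1\ \text{ and }\ \|x(t)-p(\theta_k)\|\le\frac1{k+1}. \tag{16b}$$

Query $k+1$ is a *probe* if (16a) holds at $t_{k+1}$, and a *settled query* otherwise. Query $0$ is not a probe. Both conditions are closed and (16b) eventually holds, so $t_{k+1}$ is well defined.

**Proposition 5.1 (Infinite Delay Margin):** Under the assumptions of this section, for every sequence of finite delays, bounded or not, the rule (16) satisfies $t_{k+2}-t_k\ge1$ and $x(t)\to x^*$.

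*Proof:* Probes are never consecutive, which gives $t_{k+2}-t_k\ge1$.

Let $\rho_k=\min_{j<k}\|x_k-x_j\|$. Then $\rho_k\to0$, since otherwise the compact set $\mathcal S$ would contain an infinite uniformly separated subset. With $K=2L_c/\min_{\mathcal S}S$, the definition of $I_k$ gives

$$|\theta-\vartheta(x)|\le K\min_{j\le k}\|x-x_j\|\qquad\text{for }x\in\mathcal S,\ \theta\in I_k(x). \tag{17}$$

*Step 1: probes become accurate.* Suppose that there are infinitely many probes, and let $k\to\infty$ along them. Choose $\hat\theta_k\in I_{k-1}(x_k)\cap\Theta_{k-1}$. By (17), $|\hat\theta_k-\theta_k|\le K\rho_k\to0$.

Query $k+1$ is settled, so $x_{k+1}-p(\theta_k)\to0$. By uniform continuity of $p$, also $x_{k+1}-p(\hat\theta_k)\to0$. Moreover,

$$\min_{j\le k-1}\|x_{k+1}-x_j\|\le\rho_{k+1}+\rho_k\to0.$$

Since $\hat\theta_k\in I_{k-1}(p(\hat\theta_k))$, inequality (17) now gives $\hat\theta_k-\Psi(\hat\theta_k)\to0$. The fixed point is unique, so $\hat\theta_k\to\theta^*$. Consequently both $\theta_k$ and $\theta_{k+1}=\Psi(\theta_k)+o(1)$ tend to $\theta^*$.

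*Step 2: without probes, the weights do not overshoot.* Suppose that queries $k$ and $k+1$ are both settled. The points $x_k$ and $x(s_k)$ lie within $1/k$ of $p(\theta_{k-1})$, whatever the delay. Hence, as $k\to\infty$,

$$\vartheta(x(s_k))=\theta_k+o(1),\qquad\theta_{k+1}=\Psi(\theta_k)+o(1). \tag{18}$$

Condition (16a) fails throughout $[s_k,t_{k+1}]$, so $\vartheta(x(t))\neq\theta^*$ there. By continuity, $\vartheta(x(s_k))$ and $\theta_{k+1}$ lie on the same side of $\theta^*$.

*Step 3: the weights converge.* Put $d_k=|\theta_k-\theta^*|$, and let $\omega$ be the modulus of continuity of $\Psi$. Fix $\delta\in(0,1/2)$ and set

$$b=\tfrac12\min\{|\Psi(\theta)-\theta|:\theta\in[0,1],\ |\theta-\theta^*|\ge\delta\}>0.$$

For large $k$, there are three cases.

- If query $k$ or $k+1$ is a probe, Step 1 gives $d_{k+1}\le\delta$.
- If both are settled and $d_k<\delta$, then (18) gives $d_{k+1}\le\omega(\delta)+\delta$.
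- If both are settled and $d_k\ge\delta$, Step 2 places $\theta_k$ and $\theta_{k+1}$ on the same side of $\theta^*$. Then (15) and (18) give $d_{k+1}\le d_k-b$.

Thus $d_{k+1}\le\max\{d_k-b,\ \omega(\delta)+\delta\}$ for all large $k$. It follows that $\limsup d_k\le\omega(\delta)+\delta$. Letting $\delta\to0$ gives $\theta_k\to\theta^*$.

*Step 4: the state converges.* We have $p(\theta_k)\to x^*$, so the states at settled queries tend to $x^*$. For $t'\le t$ in $[s_k,s_{k+1}]$, monotonicity of the distance to $p(\theta_k)$ gives

$$\|x(t)-x^*\|\le\|x(t')-x^*\|+2\|p(\theta_k)-x^*\|.$$

Three such intervals cover the time between consecutive settled queries. Hence $x(t)\to x^*$. ∎

This result is asymptotic and provides no convergence rate.

## VI. Coverage Example

In [1, Section V], a robot observes two objects, with $f_i(x)=\|x-p_i\|^2$ and

$$c(y)=0.8y_1e^{0.8y_1}+0.2y_2e^{0.2y_2}.$$

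The delay threshold obtained there is $0.0227$. Extend each summand affinely to negative arguments, which the objectives never attain. The cost is then convex, with positive and locally Lipschitz partial derivatives. Any compact convex set containing $x_0$, $p_1$ and $p_2$ can serve as $\mathcal S$. Proposition 5.1 applies, so convergence in this example needs no bound on the delay.

With three suitably placed objects and the cost of Proposition 4.2(b), delays slightly above $1/\Lambda$ defeat every trigger.

## VII. Conclusions

For convex objectives and a convex nondecreasing cost, with $n\ge2$, $m\ge3$ and one pending query, the worst-case delay margin of interactive gradient descent is $1/\Lambda$. A fixed rest time handles every smaller delay bound, and no use of state information improves on it. For two objectives, under the assumptions of Section V, state information removes the limit altogether.

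We have not settled the boundary case $D=1/\Lambda$, or two objectives without those assumptions. We also do not know the margin for three or more objectives when strong convexity of the objectives and nonvanishing weights are imposed together. In that case a long wait near the optimizer damps the angular momentum, so a converse would need a different argument.
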